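\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short existence proof for coupled constraint Nash games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bueno, Calderon and Cotrina extended Rosen's existence theorem for games with a coupled constraint to quasiconvex loss functions, under separate continuity assumptions. This note derives their theorem, with the same hypotheses, directly from Brouwer's fixed point theorem. The proof uses no normal cones, separation theorems, set-valued maps or variational inequalities.

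\bigskip

\noindent{\bf Keywords:} Generalized Nash Equilibrium; Quasiconvexity; Brouwer's Fixed Point Theorem

\bigskip

\noindent{\bf MSC (2020):} 91A10, 47H10, 26B25
\end{abstract}

\section{Introduction}

Consider a game with a finite, non-empty set $N$ of players, in which player $\nu$ controls a variable $x^\nu\in\R^{n_\nu}$. A strategy profile is a point $x$ of $\R^n=\prod_{\nu\in N}\R^{n_\nu}$, written $x=(x^\nu,x^{-\nu})$ when the variable of player $\nu$ is to be set apart from those of the rivals. Each player wants to minimize a \emph{loss function} $\theta_\nu:\R^n\to\R$.

In a \emph{jointly convex Generalized Nash Equilibrium Problem} (GNEP), the profile must stay in a non-empty compact convex set $\X\subset\R^n$. A \emph{generalized Nash equilibrium} is a point $\hat x\in\X$ such that, for each $\nu\in N$,
\[
\theta_\nu(\hat x)\leq\theta_\nu(z,\hat x^{-\nu})\quad\text{whenever }(z,\hat x^{-\nu})\in\X.
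\]
When $\X$ is a product of individual strategy sets, this is the equilibrium notion of Nash~\cite{Nash}. For continuous loss functions, an equilibrium is known to exist in each of the following cases:
\begin{itemize}
\item each $\theta_\nu$ is quasiconvex in $x^\nu$, and the feasible sets of the players are non-empty and vary continuously with the rivals' strategies (Arrow and Debreu~\cite{AD});
\item each $\theta_\nu$ is convex in $x^\nu$ (Rosen~\cite{Rosen});
\item each $\theta_\nu$ is continuously differentiable and pseudoconvex in $x^\nu$ (Facchinei, Fischer and Piccialli~\cite{FFP}), or just semistrictly quasiconvex in $x^\nu$ (Aussel and Dutta~\cite{AuDu}).
\end{itemize}
The general quasiconvex case escapes the two classical arguments. The sections of a compact convex set need not vary continuously, and Rosen's method adds up the loss functions, which does not preserve quasiconvexity.

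That case was treated by Bueno, Calderon and Cotrina~\cite[Theorem~3.5]{BCC}, who also weakened the continuity assumptions. Their proof starts from the lower semicontinuity of the strict sublevel sets and deduces that the associated normal cones have closed graph. It then obtains non-zero normals by separation, forms the convex hulls of the unit normals, and invokes an existence theorem for set-valued variational inequalities. A pointedness argument finally shows that the solutions are equilibria. Later work follows the same route: Calder\'on and Cotrina~\cite{CC} rely on~\cite{BCC} for quasiconvex losses, and Sultana and Valecha~\cite{SV1} carry the variational argument over to non-ordered preferences.

The purpose of this note is to give a direct proof of the theorem of~\cite{BCC}. If there is no equilibrium, we average finitely many profitable deviations and take a fixed point of the average. This scheme is classical; it is found in Nash~\cite{Nash} and, with partitions of unity, in Browder~\cite{Browder}. The obstacle under a coupled constraint is that a deviation which is feasible at one profile may be infeasible at nearby ones, so that the fixed point equation contains an error term. One triangle inequality in the $\ell^1$ norm, namely~\eqref{eq:key} below, shows that some player can absorb this error. To our knowledge, this step is new.

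Section~\ref{sec:prelim} contains the definitions and a lemma that deals with the weak continuity assumptions. Section~\ref{sec:main} contains the fixed point argument and the theorem. The only result used without proof is Brouwer's theorem: \emph{every continuous map from a non-empty compact convex subset of $\R^n$ into itself has a fixed point.}

\section{Definitions and a Preliminary Result}\label{sec:prelim}

Every space $\R^p$ carries the norm $\|x\|=|x_1|+\dots+|x_p|$. This choice has two advantages. A closed ball is the convex hull of its finitely many vertices, and for a strategy profile we have
\[
\|x\|=\sum_{\nu\in N}\|x^\nu\|.
\]

A function $h:\R^p\to\R$ is called
\begin{itemize}
\item \emph{quasiconvex}, if $h(x)\leq\max_i h(z_i)$ whenever $x$ is a convex combination of finitely many points $z_i$ (by induction, it is enough to require this for two points);
\item \emph{pseudocontinuous}~\cite{MS}, if for every $z\in\R^p$ the sets $\{x: h(x)>h(z)\}$ and $\{x: h(x)<h(z)\}$ are both open.
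\end{itemize}

The next lemma says that a strict improvement survives small perturbations. Testing an inequality at the vertices of a polytope is a familiar device. For related results on convex preferences with open graph, see Shafer~\cite{Shafer}, Bergstrom, Parks and Rader~\cite{BPR}, and the recent account~\cite{GKU}.

\begin{lemma}\label{lem:open}
Let $f:\R^p\times\R^q\to\R$ be such that $f(\cdot,y)$ is quasiconvex and pseudocontinuous for every $y$, and $f(x,\cdot)$ is continuous for every $x$. Then the set $\{(x,y,z): f(z,y)<f(x,y)\}$ is open.
\end{lemma}

\begin{proof}
Let $f(z_0,y_0)<f(x_0,y_0)$. By pseudocontinuity, we can fix $s\in\,]0,1[$ so small that $m=(1-s)x_0+sz_0$ satisfies $f(z_0,y_0)<f(m,y_0)$. By pseudocontinuity again, $f(\cdot,y_0)<f(m,y_0)$ on a closed ball $B$ of positive radius centred at $z_0$. For all $y$ near $y_0$ we then have
\begin{equation}\label{eq:ball}
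f(z,y)<f(m,y)\quad\text{for every }z\in B.
\end{equation}
Indeed, this holds at the finitely many vertices of $B$ by continuity in $y$, and so on all of $B$ by quasiconvexity.

For all $x$ near $x_0$, the point $v=z_0+\frac{1-s}{s}(x_0-x)$ belongs to $B$, and $m=(1-s)x+sv$. Hence
\[
f(v,y)<f(m,y)\leq\max\{f(x,y),f(v,y)\},
\]
which forces $f(m,y)\leq f(x,y)$. Together with~\eqref{eq:ball}, this gives $f(z,y)<f(x,y)$ for all $x$ near $x_0$, $y$ near $y_0$ and $z\in B$.
\end{proof}

Quasiconvexity cannot be omitted from the lemma, as the next example shows. The example is not needed in Section~\ref{sec:main}.

\begin{example}\label{ex:sep}
Let $f:\R\times\R\to\R$ be given by $f(0,0)=0$ and, elsewhere, by
\[
f(x,y)=x-\frac{2xy}{x^2+y^2}.
\]
This function is continuous in each variable separately. Every $z\in\,]-1/2,0[$ satisfies $f(z,0)<f(0,0)$. However, for all such $z$ and all $t\in\,]0,1/2[$,
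\[
f(z,t)>z>t-1=f(t,t).
\]
\end{example}

\begin{remark}
In Example~\ref{ex:sep}, the map $(x,y)\mapsto\{z: f(z,y)<f(x,y)\}$ is not lower semicontinuous at the origin. Thus \cite[Lemma~2.2]{BCC}, which asserts this lower semicontinuity without any convexity, needs an additional hypothesis. The main theorem of~\cite{BCC} is unaffected, because under its assumptions Lemma~\ref{lem:open} supplies the required property.
\end{remark}

\section{GNEPs and Brouwer's Theorem}\label{sec:main}

We now return to the jointly convex GNEP. The fixed point argument needs only quasiconvexity and the conclusion of Lemma~\ref{lem:open}.

\begin{proposition}\label{prop:fix}
Let $\X\subset\R^n$ be non-empty, compact and convex. Suppose that, for every $\nu\in N$, the function $\theta_\nu$ is quasiconvex in $x^\nu$ and the set
\[
G_\nu=\{(x,z)\in\R^n\times\R^{n_\nu}: \theta_\nu(z,x^{-\nu})<\theta_\nu(x)\}
\]
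is open. Then the game has a generalized Nash equilibrium.
\end{proposition}

\begin{proof}
Suppose it has none. Then for each $a\in\X$ there are a player $\nu$ and a vector $d\in\R^n$ with $d^{-\nu}=0$, $a+d\in\X$ and $\theta_\nu(a+d)<\theta_\nu(a)$. Since $G_\nu$ is open and contains $(a,a^\nu+d^\nu)$, there is $r>0$ such that
\begin{equation}\label{eq:robust}
\theta_\nu(x^\nu+d^\nu+u,x^{-\nu})<\theta_\nu(x)\quad\text{whenever }\|x-a\|<r\text{ and }\|u\|<r.
\end{equation}
By compactness, we can select finitely many of these quadruples, say $(a_i,\nu_i,d_i,r_i)$, so that the open balls with centres $a_i$ and radii $r_i$ cover $\X$. For $x\in\X$, put
\[
w_i(x)=\max\{0,\,r_i-\|x-a_i\|\}\quad\text{and}\quad F(x)=\frac{\sum_i w_i(x)(a_i+d_i)}{\sum_i w_i(x)}.
\]
The map $F$ is continuous and sends the convex set $\X$ into itself, so it has a fixed point $x$. Write $t_i=w_i(x)$ and discard the indices with $t_i=0$. At least one index remains, each remaining index satisfies $\|x-a_i\|<r_i$, and the equation $F(x)=x$ reads
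\[
\sum_i t_id_i=\sum_i t_i(x-a_i).
\]

Let $I_\nu=\{i:\nu_i=\nu\}$. Since $d_i^\nu=0$ for $i\notin I_\nu$, taking norms gives
\begin{equation}\label{eq:key}
\sum_{\nu\in N}\Big\|\sum_{i\in I_\nu}t_id_i^\nu\Big\|
=\Big\|\sum_i t_i(x-a_i)\Big\|
<\sum_i t_ir_i
=\sum_{\nu\in N}\sum_{i\in I_\nu}t_ir_i.
\end{equation}
Therefore $\|\sum_{i\in I_\nu}t_id_i^\nu\|<\sum_{i\in I_\nu}t_ir_i$ for some player $\nu$. For this player $I_\nu$ is non-empty, and the vector
\[
e=-\frac{\sum_{i\in I_\nu}t_id_i^\nu}{\sum_{i\in I_\nu}t_ir_i}
\]
has norm less than $1$. By~\eqref{eq:robust}, each of the points $z_i=x^\nu+d_i^\nu+r_ie$, $i\in I_\nu$, satisfies $\theta_\nu(z_i,x^{-\nu})<\theta_\nu(x)$. But $\sum_{i\in I_\nu}t_i(z_i-x^\nu)=0$ by the choice of $e$, so $x^\nu$ is a convex combination of these points. This contradicts the quasiconvexity of $\theta_\nu(\cdot,x^{-\nu})$.
\end{proof}

If the loss functions are jointly continuous, the sets $G_\nu$ are plainly open, and Proposition~\ref{prop:fix} alone proves the quasiconvex version of Rosen's theorem. With the lemma we obtain \cite[Theorem~3.5]{BCC} in full.

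\begin{theorem}[Bueno, Calderon and Cotrina]\label{thm:main}
Let $\X\subset\R^n$ be non-empty, compact and convex. Suppose that, for every $\nu\in N$ and every $x\in\R^n$,
\begin{enumerate}
\item $\theta_\nu(\cdot,x^{-\nu})$ is pseudocontinuous and $\theta_\nu(x^\nu,\cdot)$ is continuous,
\item $\theta_\nu(\cdot,x^{-\nu})$ is quasiconvex.
\end{enumerate}
Then the game has a generalized Nash equilibrium.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:open}, with $f=\theta_\nu$, shows that each $G_\nu$ is open. Now apply Proposition~\ref{prop:fix}.
\end{proof}

\begin{remark}
Balls of better strategies that persist near a profile, as in~\eqref{eq:robust}, are also combined with a partition of unity by Sultana and Valecha~\cite[Proposition~4.4]{SV2}, following Castellani and Giuli~\cite{CG}. There they serve to construct an upper semicontinuous operator of normals for a variational inequality. Here the deviations themselves are averaged. The point is that the same radius $r_i$ bounds both the error $x-a_i$ and the perturbation that player $\nu_i$ can tolerate.
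\end{remark}

\begin{remark}
The profiles $(z_i,x^{-\nu})$ in the proof of Proposition~\ref{prop:fix} may lie outside $\X$. This is allowed because, as in~\cite{BCC}, the hypotheses on $\theta_\nu$ hold on all of $\R^n$. The situation differs in the model of Banks and Duggan~\cite{BD}, where preferences are given only on feasible profiles. T\'obi\'as~\cite{Tobias} showed that equilibria may fail to exist in that model when the feasible sets are not lower semicontinuous.
\end{remark}

\end{document}
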